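# The Competitive Ratio of Single-Hop OCS Reconfiguration: Static, Square-Root and Cube-Root Regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

Optical circuit switches allow a training cluster to be rewired as its traffic changes, at the price of a fixed downtime $C$ per change. Yoshizawa recently modelled the cost of a wiring as the critical path of the training DAG plus $\lambda$ times its Kullback–Leibler divergence from a symmetric prior, and bounded the regret of a threshold policy against an optimum that switches for free. The comparison with the best schedule that pays for its own downtime was left aside. We determine how well an online policy can do in that comparison. Throughout, wirings are fractional, routing is single-hop, all $m$ pairs of $N\ge4$ pods are candidates, the prior is uniform, and the traffic of each iteration is observed exactly before it is served.

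Let $\rho$ be the largest factor by which one pair can be accelerated over the uniform wiring. Let $D$ be the total optical bandwidth divided by the capacity of a pair under that wiring, and let $R_\lambda$ solve $\lambda R^3\log(1+mR/D)=CD$. For every fabric and temperature, the optimal competitive ratio, deterministic or randomised, is within absolute constant factors of $1+\min\{\rho,\sqrt D,R_\lambda\}$.

For $\lambda=0$ we also find the leading constant. The deterministic ratio is $(1+o(1))\min\{\rho,\sqrt D\}$, provided this minimum diverges and either $\rho=o(N)$ or the circuit budget is a vanishing fraction of the ports. In this range, never reconfiguring is asymptotically optimal up to the threshold $\rho=\sqrt D$. Beyond the threshold a proximal method in $\chi^2$ geometry is asymptotically optimal, and randomisation lowers its ratio to $(1+o(1))\sqrt{D/2}$. For serial workloads with $\lambda=0$ and $1\ll\sqrt D\ll\min\{\rho,N\}$, the optimal randomised ratio is $(1+o(1))\sqrt{D/\pi}$.

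## 1 Introduction

### 1.1 Rewiring a Training Cluster

The traffic between the pods of a training cluster changes when experts gain popularity or jobs are moved. An optical circuit switch (OCS) can follow these changes by moving bandwidth between pod pairs, but each move interrupts the job. The operator has to weigh slower iterations against downtime without knowing the future traffic.

Yoshizawa [13] gives this problem a convex formulation and proves regret $O(\sqrt{\Gamma CV_1T})$ for a threshold policy [13, Theorem 6.3]. Here $T$ is the horizon, $V_1$ the total drift of the traffic and $\Gamma$ a sensitivity constant. The bound is informative when the drift is slow, and becomes linear in $T$ when the traffic keeps changing. As noted in [13, Remark 6.4], it makes no comparison with the best policy that accounts for switching costs.

### 1.2 The Static Wiring as the Baseline

One guarantee against that benchmark is immediate. If no wiring makes any pair more than $\rho$ times faster than the uniform wiring does, then keeping the uniform wiring forever is $\rho$-competitive. The threshold policy can be arbitrarily worse than this (Remark 4.4). The question is whether any policy is better, and by how much.

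### 1.3 Online Reconfiguration: Known Results and the Open Problem

The problem is a metrical task system with the uniform metric. Borodin, Linial and Saks [6] showed that the optimal deterministic ratio on $n$ states is $2n-1$, which gives no bound for a continuum of wirings.

Convexity is known to help when movement is charged by a norm. Chasing convex bodies in $\mathbb R^d$ admits ratio $O(d)$ [1, 12], against a Euclidean lower bound of $\sqrt d$ [9]. Logarithmic ratios are known for allocating a resource over a weighted star [2] and, with resource augmentation, for chasing packing–covering bodies in $\ell_1$ [4]. In all these models a small move is cheap, whereas here it costs a full reconfiguration.

The closest work on optical networks is that of Bienkowski, Fuchssteiner, Marcinkowski and Schmid [5]. They charge for each link that is changed. When this charge dominates the cost of a request, they obtain a tight deterministic ratio $\Theta(b)$ for $b$ links per node. Bar-Noy, Mansour and Schieber [3] minimise the number of bandwidth reallocations, treating delay and utilisation as constraints that the online algorithm may relax. Zhou, Addanki and Apostolaki [14] schedule reconfigurations within a known collective. Mhaisen and Iosifidis [11] study online convex optimisation with a fixed charge per change, and bound the dynamic regret.

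None of these results gives the competitive ratio for critical-path costs with a fixed downtime, and we know of no earlier lower bound for it.

### 1.4 Contributions and Their Relation to Known Results

We work in the model of [13], with all pairs as candidates and the uniform prior. Section 3 defines $\rho$, $D$, $R_\lambda$ and the optimal ratios $\mathrm{CR}_{\rm det}$ and $\mathrm{CR}_{\rm rand}$. Each pod has $r$ ports and the switch supports $\mu$ circuits. There are three principal results.

**(I) The order of the ratio for all parameters (Theorem 6.5).** Up to absolute constant factors,
$$\mathrm{CR}_{\rm det}\asymp \mathrm{CR}_{\rm rand}\asymp 1+\min\{\rho,\sqrt D,R_\lambda\}.$$
In particular, if $\lambda=0$ and all ports can be used, no online policy improves on the ratio of the static wiring by more than a constant factor (Corollary 6.6).

**(II) A sharp threshold (Corollary 6.4).** If $\lambda=0$, $\min\{\rho,\sqrt D\}\to\infty$ and $\min\{\rho,\mu/r\}=o(N)$, then
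$$\mathrm{CR}_{\rm det}=(1+o(1))\min\{\rho,\sqrt D\}.$$
The upper bound covers every DAG, while the lower bound uses a DAG with one node.

**(III) The value of randomisation (Theorems 4.2, 7.2 and 7.3).** If $\lambda=0$ and $\rho=o(\sqrt D)$, the static wiring is asymptotically optimal even among randomised policies. If $\rho\ge\sqrt D\to\infty$, one random number gives ratio $(1+o(1))\sqrt{D/2}$ for all DAGs. For serial workloads the constant $1/\sqrt2$ improves to $1/\sqrt\pi$, which is optimal when $\lambda=0$ and $\sqrt D=o(\min\{\rho,N\})$.

Several tools are borrowed. The three-point inequality for Bregman proximal steps is due to Chen and Teboulle [8]. Resetting all counters at an overloaded node appears in [5], and charging the decrease caused by packing constraints to earlier growth appears in [4]. Random thresholds come from ski rental [10], and a randomly shifted clock is used for TCP acknowledgement in [7]. Our contribution is to take the proximal step in $\chi^2$ geometry and to use its optimal value as the clock that triggers reconfiguration. This one quantity controls the downtime, the delay caused by an outdated wiring and the offline cost, with no loss in the deterministic leading constant.

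## 2 Background

All constants implied by $O(\cdot)$ and $\asymp$ are absolute. Vector inequalities and the maximum $\mathbf u\vee\mathbf v$ are coordinatewise.

### 2.1 The $\chi^2$ Geometry of Delay Functions

Let $E$ be a finite set. A *delay function* on $(0,\infty)^E$ is a function
$$f(\mathbf u)=\max_{\mathbf a\in\mathcal A}\Bigl(a_0+\sum_{e\in E}\frac{a_e}{u_e}\Bigr),$$
where $\mathcal A$ is a nonempty compact set of nonnegative vectors. It is continuous, it is convex in the coordinates $z_e=1/u_e$, and
$$f(\mathbf u)\le s\,f(\mathbf u')\qquad\text{whenever } s\ge1\text{ and }\mathbf u'\le s\mathbf u. \tag{1}$$
The case $s=1$ says that $f$ is nonincreasing. Define
$$\chi(\mathbf u,\mathbf v)=\sum_e\frac{(u_e-v_e)^2}{u_e},\qquad \chi_+(\mathbf u,\mathbf v)=\sum_e\frac{(u_e-v_e)_+^2}{u_e}.$$
In the coordinates $\mathbf z$, $\chi$ is the Bregman divergence of $\sum_e1/z_e$.

**Lemma 2.1 (Proximal step).** *Let $f$ be a delay function, $\mathbf v>0$ and $R>0$. The function $G(\mathbf u)=f(\mathbf u)+R^{-2}\chi(\mathbf u,\mathbf v)$ has a unique minimiser $\tilde{\mathbf v}$. With $\delta=G(\tilde{\mathbf v})$:*

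*(a) $\tilde{\mathbf v}\ge\mathbf v$ and $\|\tilde{\mathbf v}-\mathbf v\|_1\le R^2\delta/2$;*

*(b) $\delta\le f(\mathbf u)+R^{-2}\bigl(\chi_+(\mathbf u,\mathbf v)-\chi_+(\mathbf u,\tilde{\mathbf v})\bigr)$ for every $\mathbf u>0$.*

*Proof.* A minimiser $\tilde{\mathbf v}$ exists because $G\to\infty$ when any coordinate tends to $0$ or $\infty$. The difference $\chi(\cdot,\mathbf v)-\chi(\cdot,\tilde{\mathbf v})$ is affine in $\mathbf z$, so $G-R^{-2}\chi(\cdot,\tilde{\mathbf v})$ is convex in $\mathbf z$. This function equals $\delta$ at $\tilde{\mathbf z}=1/\tilde{\mathbf v}$, and nearby it is at least $\delta$ minus a term of second order. Its directional derivatives at $\tilde{\mathbf z}$ are therefore nonnegative, and convexity gives
$$G(\mathbf u)\ge\delta+R^{-2}\chi(\mathbf u,\tilde{\mathbf v})\qquad(\mathbf u>0). \tag{2}$$
In particular the minimiser is unique.

(a) Replacing $\tilde{\mathbf v}$ by $\tilde{\mathbf v}\vee\mathbf v$ increases neither term of $G$, so $\tilde{\mathbf v}\ge\mathbf v$. By (1), for $0<s\le1$,
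$$s^{-1}f(\tilde{\mathbf v})+R^{-2}\chi(s\tilde{\mathbf v},\mathbf v)\ge G(s\tilde{\mathbf v})\ge\delta,$$
with equality at $s=1$. The derivative of the left side at $s=1$ is thus nonpositive, that is, $R^2f(\tilde{\mathbf v})\ge\sum_e(\tilde v_e-v_e^2/\tilde v_e)$. Adding $\chi(\tilde{\mathbf v},\mathbf v)=\sum_e(\tilde v_e-2v_e+v_e^2/\tilde v_e)$ gives $R^2\delta\ge2\sum_e(\tilde v_e-v_e)$.

(b) Apply (2) at $\mathbf u\vee\mathbf v$. We have $f(\mathbf u\vee\mathbf v)\le f(\mathbf u)$, $\chi(\mathbf u\vee\mathbf v,\mathbf v)=\chi_+(\mathbf u,\mathbf v)$ and, since $\tilde{\mathbf v}\ge\mathbf v$, $\chi(\mathbf u\vee\mathbf v,\tilde{\mathbf v})\ge\chi_+(\mathbf u,\tilde{\mathbf v})$. ∎

### 2.2 Task Systems with Two States

The only external result needed is the case $n=2$ of [6].

**Theorem 2.2 (Borodin–Linial–Saks).** *Suppose that at each step a nonnegative charge is revealed for each of two states. An algorithm may then change state at cost $1$, and pays the charge of the state it occupies. Some deterministic online algorithm pays at most three times the offline optimum, plus an absolute constant.*

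## 3 Model: Wirings, Speeds, and the Offline Benchmark

### 3.1 Setting

There are $N\ge4$ pods, each with $r$ optical ports of bandwidth $c$. The switch supports $\mu$ circuits, where $r\le\mu\le Nr/2$. (If $\mu<r$, replacing $r$ by $\mu$ changes nothing.) Let $E$ be the set of all $m=\binom N2$ pairs and $E_i$ the set of pairs containing pod $i$. The *wirings* form the polytope
$$\mathcal W=\Bigl\{\mathbf w\in\mathbb R^E_{\ge0}:\ \sum_ew_e=1,\ \ \sum_{e\in E_i}w_e\le r/\mu\ \text{ for all }i\Bigr\}.$$
We call $\sum_{e\in E_i}w_e$ the *degree* of pod $i$. Pair $e$ has capacity $b_0+Bw_e$, where $B=\mu c$ and $b_0>0$ is the electrical bandwidth. The uniform wiring $\mathbf q$ lies in $\mathcal W$, and we write $K(\mathbf w)=D_{\rm KL}(\mathbf w\,\|\,\mathbf q)$.

An iteration is a DAG whose nodes are computations of fixed duration and communication phases. In iteration $t$ a total volume $V$ is divided among phases and pairs according to a distribution $\mathbf P_t$. The duration of a phase is the largest ratio of volume to capacity among the pairs it uses. The iteration time $U_t(\mathbf w)$ is the length of a longest path. Either maximum may be smoothed to $\tau\log\sum_le^{x_l/\tau}$, as in [13]. For a temperature $\lambda\ge0$, put
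$$F_t=U_t+\lambda K,\qquad F_t^\star=\min_{\mathcal W}F_t.$$

A policy knows the fabric, the DAG, $V$ and the smoothing, but not the horizon. It starts at $\mathbf w_0=\mathbf q$ and chooses $\mathbf w_t\in\mathcal W$ after seeing $\mathbf P_1,\dots,\mathbf P_t$. It pays
$$\mathrm{cost}=\sum_{t=1}^TF_t(\mathbf w_t)+C\,\bigl|\{t:\mathbf w_t\ne\mathbf w_{t-1}\}\bigr|.$$
For $\lambda=0$ this is the wall-clock time. Let $\mathrm{OPT}$ be the least cost of a schedule chosen with knowledge of the whole sequence.

**Definition 3.1 (Competitive ratio).** A policy is *$\alpha$-competitive* if, for every DAG, volume and smoothing, $\mathbb E[\mathrm{cost}]-\alpha\,\mathrm{OPT}$ is bounded above over all finite sequences $(\mathbf P_t)$. The sequences do not depend on the policy's random choices. We write $\mathrm{CR}_{\rm det}$ and $\mathrm{CR}_{\rm rand}$ for the infimum of $\alpha$ over deterministic and over randomised policies.

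### 3.2 Speeds and the Three Parameters

Let $\kappa_0=b_0+B/m$ be the capacity of a pair under $\mathbf q$, and set
$$\rho=\frac{b_0+rc}{\kappa_0},\qquad D=\frac B{\kappa_0},\qquad \psi(y)=\frac yD\log\Bigl(1+\frac{my}D\Bigr).$$
Let $R_\lambda$ be the positive root of $\lambda R^2\psi(R)=C$, with $R_0=\infty$, and define
$$\boxed{\;R_\star=\min\{\rho,\ \sqrt D,\ R_\lambda\}.\;}$$

**Table 1.** Each of the three terms can be the smallest ($N$ large).

| Regime | Example | $R_\star$ |
|---|---|---|
| Static | $\lambda=0$, $\mu=Nr/2$, $rc/b_0$ fixed | $\rho\approx1+rc/b_0$ |
| Square-root | $\lambda=0$, $b_0\to0$ | $\sqrt D\approx N/\sqrt2$ |
| Cube-root | $\lambda=C$, $b_0\to0$ | $R_\lambda\asymp(N^2/\log N)^{1/3}$ |

From now on time is measured in units of the downtime, so that $C=1$.

The *speed* of a pair is its capacity divided by $\kappa_0$:
$$u_e(\mathbf w)=b_0/\kappa_0+Dw_e=1+D(w_e-1/m).$$
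For every $\mathbf w\in\mathcal W$, directly from the definitions,
$$\sum_eu_e(\mathbf w)=m,\qquad u_e(\mathbf w)\le\rho,\qquad D\le m,\qquad \max\{1,Dr/\mu\}\le\rho\le1+Dr/\mu. \tag{3}$$
In particular $\rho\le1+D$, and $Dr/\mu\ge\rho/2$ when $\rho\ge2$.

**Lemma 3.2 (Iteration times are delay functions).** *There is a delay function $f_t$ with $U_t(\mathbf w)=f_t(\mathbf u(\mathbf w))$. Consequently the static wiring $\mathbf q$ is $\rho$-competitive.*

*Proof.* Nonnegative constants and transfer times $a/u_e$ are delay functions, and the class is closed under sums and maxima. It is closed under smoothing because
$$\tau\log\sum_le^{x_l/\tau}=\max_\sigma\sum_l\sigma_l\bigl(x_l+\tau\log(1/\sigma_l)\bigr),$$
where $\sigma$ ranges over probability vectors and the entropy term is nonnegative. By (1) and (3), $F_t(\mathbf q)=f_t(\mathbf 1)\le\rho F_t(\mathbf w)$ for every $\mathbf w\in\mathcal W$. ∎

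### 3.3 The Price of Asymmetry

The next three lemmas describe which speeds are attainable and what they cost in divergence. They are proved in Appendix A.

**Lemma 3.3 (Cost of acceleration).** *The ratio $\psi(y)/y$ is increasing, so $\psi$ is superadditive. Moreover:*

*(a) $\psi(y^2)\le2y\,\psi(y)$ for $y\ge0$;*

*(b) $y/D\le\frac32\psi(y)$ for $y\ge1$;*

*(c) $K(\mathbf w)\ge\frac12\sum_e\psi\bigl((u_e(\mathbf w)-1)_+\bigr)$ for $\mathbf w\in\mathcal W$.*

**Lemma 3.4 (Hedged wiring).** *Let $\epsilon\le1/8$ and let $\mathbf y\ge0$ satisfy $\|\mathbf y\|_1\le\epsilon D$ and $\sum_{e\in E_i}y_e\le\epsilon Dr/\mu$ for all $i$. There is an explicit $\mathbf w[\mathbf y]\in\mathcal W$ with*
$$u_e(\mathbf w[\mathbf y])\ge1-4\epsilon+y_e\quad(e\in E),\qquad K(\mathbf w[\mathbf y])\le2\sum_e\psi(y_e)+7\|\mathbf y\|_1/D.$$

**Lemma 3.5 (Completion).** *Let $\mathbf x\ge0$ have total weight at most $1$ and all degrees at most $r/\mu$. If two pods have degree zero, then $\mathbf x\le\mathbf w$ for some $\mathbf w\in\mathcal W$.*

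## 4 Lower Bounds

### 4.1 Requests, Rounds, and Blocks

An offline schedule can prepare for many future demands with one reconfiguration. An online policy learns of them one at a time. Our constructions exploit this difference.

The DAG has a single communication node. A *request to $e$* is an iteration that sends the whole volume over $e$. Its duration is $a/u_e$ with $a=V/\kappa_0$, whatever the smoothing. A *round* consists of consecutive requests to one pair, and a *block* consists of $k$ rounds.

Fix an integer $j\ge1$ and set two pods aside. A pod is *closed* if it is set aside or has taken part in $j$ earlier rounds of the current block. A pair is *eligible* if neither of its pods is closed, and each round uses an eligible pair. At most $2+2(k-1)/j$ pods are closed, and each pod lies in a fraction $2/N$ of the pairs. Hence the eligible pairs form a fraction at least $1-\zeta$ of $E$, where
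$$\zeta=\frac4N\Bigl(1+\frac{k-1}j\Bigr).$$
If $\zeta<1$, then (3) shows that under any wiring
$$\text{the mean speed of the eligible pairs is at most }1/(1-\zeta). \tag{4}$$

### 4.2 Deterministic and Randomised Policies

**Theorem 4.1 (Deterministic lower bound).** *Let $\lambda=0$ and $R=\min\{\rho,\sqrt D\}\ge1$. Then*
$$\mathrm{CR}_{\rm det}\ge\min\bigl\{\lfloor R\rfloor,\ (1-\zeta_0)R\bigr\},\qquad \zeta_0=\frac{4+8\min\{\rho,\mu/r\}}N.$$

*Proof.* Assume $\zeta_0<1$. Take $k=\lfloor R\rfloor$ and $j=\lfloor\rho/R\rfloor\ge\rho/(2R)$. Then
$$k/j\le2R^2/\rho=2\min\{\rho,D/\rho\}\le2\min\{\rho,\mu/r\},$$
so $\zeta\le\zeta_0$. In each round choose the slowest eligible pair under the deployed wiring. Request it up to and including the first iteration at which the policy reconfigures.

By (4), a round of $n$ requests costs the policy at least $1+(n-1)a(1-\zeta)$. A block of $n'$ requests therefore costs it at least $k(1-a)+n'a(1-\zeta)$.

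Offline, assign weight $\min\{1/k,\ r/(\mu j)\}$ to the pair of each round in the block, adding the weights if a pair recurs. Lemma 3.5 extends this to a wiring, under which every requested pair has speed at least $\min\{D/k,\rho/j\}\ge R$. The block thus costs at most $1+n'a/R$.

Over many blocks, the ratio of the policy is at least $\min\{k(1-a),(1-\zeta)R\}$. If some round never ends, the two costs grow by at least $a(1-\zeta)$ and at most $a/R$ per request, and the same bound holds. Let $a\to0$. ∎

**Theorem 4.2 (Randomised lower bound).**

*(i) For every fabric and every $\lambda\ge0$, $\mathrm{CR}_{\rm rand}\ge\max\{1,R_\star/100\}$.*

*(ii) If $\lambda=0$, then $\mathrm{CR}_{\rm rand}=(1-o(1))\rho$ along any sequence of fabrics with $\rho=o(\sqrt D)$.*

*Proof.* Take $j=1$, $a=1/2$ and $k\le N/8$, so that $\zeta=4k/N\le1/2$. Each round is one request to a uniformly random eligible pair. Let $u$ be the speed of that pair under the wiring deployed before the request. The policy pays at least $\min\{1,1/(2u)\}\ge1-u/2$. By (4), $\mathbb E u\le1+2\zeta$. The expected cost of a block is therefore at least
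$$\tfrac k2\,(1-8k/N). \tag{5}$$
Averaging the competitive inequality over many random blocks shows that $\mathrm{CR}_{\rm rand}$ is at least (5) divided by any upper bound on the offline cost of a block.

(i) The bound $1$ is trivial, so assume $R=R_\star\ge100$ and take $k=\lfloor R/16\rfloor\ge R/20$. Since $R\le\sqrt m\le N/\sqrt2$, the quantity (5) is at least $0.32k$.

Offline, put $y_e=k$ on the $k$ disjoint pairs of the block and $y_e=0$ elsewhere. We have $k^2\le D/8$ and $k\le\rho/16\le Dr/(8\mu)$, so Lemma 3.4 applies with $\epsilon=1/8$. The requested pairs have speed at least $k$, and Lemma 3.3(b) gives $K(\mathbf w[\mathbf y])\le13k\psi(k)$. Since $R\le R_\lambda$,
$$\lambda k^2\psi(k)\le(k/R)^3\lambda R^2\psi(R)\le16^{-3}.$$
The block costs at most $1+\frac12+13\cdot16^{-3}\le1.6$. The ratio is at least $k/5\ge R/100$.

(ii) Take $k=\lfloor(\rho\sqrt D)^{1/2}\rfloor$. Then $\rho=o(k)$, $k=o(N)$, and eventually $k\le\sqrt D\le D/\rho\le\mu/r$. By Lemma 3.5 one wiring gives weight $r/\mu$, hence speed $\rho$, to all pairs of a block. The block costs at most $1+k/(2\rho)$ offline, so
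$$\mathrm{CR}_{\rm rand}\ge\frac{1-8k/N}{1+2\rho/k}\,\rho=(1-o(1))\rho.$$
Lemma 3.2 gives the matching upper bound. ∎

**Remark 4.3 (A small fabric).** The experiments of [13] use $N=16$, $r=8$, $\mu=56$, $c=50$ and $b_0=10$. Run the proof of Theorem 4.1 with blocks of five disjoint pairs and no pods set aside. At the start of each round at least eight pods are open, so some eligible pair has capacity at most $10+400/7<68$. Offline, all five pairs receive capacity $410$. Since $410/68>5$, we obtain $\mathrm{CR}_{\rm det}\ge5$ for this fabric at $\lambda=0$.

**Remark 4.4 (Re-optimising for one workload).** Let $\lambda=0$ and $N\ge5$. Consider a policy that deploys only exact minimisers of workloads it has seen, such as the threshold policy of [13] with exact optimisation. Alternate requests between two pairs that share a pod, with $V\le b_0$. A minimiser for either pair gives the other no circuits, so every two iterations cost at least $V/b_0$. A fixed wiring that splits the shared ports equally pays at most $4V/(rc)$ for them. The ratio is at least $rc/(4b_0)$. This is unbounded as $b_0\to0$, although $R_\star\le N/\sqrt2$.

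## 5 A $\chi^2$ Proximal Algorithm and Its Clock

### 5.1 The Update

The algorithm maintains *virtual speeds* $\mathbf v_t$, which estimate the speeds that an offline schedule would need for the recent traffic. It deploys them scaled down by a large factor $\phi$, on top of an almost uniform wiring. It can thus cover several offline wirings at once while taking little bandwidth from any pair.

Fix a target ratio $R$ with
$$2^{12}\le R\le\min\{\rho,\sqrt D\},\qquad\text{and put}\qquad p=R^{1/3}\ge16,\quad\phi=p^2. \tag{6}$$
The *rows* are the set $E$, with limit $L_E=R^2$, and the sets $E_i$, with limit $L_{E_i}=\rho$. The *mass* of $\mathbf v$ on a row $S$ is $\sum_{e\in S}(v_e-\phi)$.

> **Algorithm 1** (parameters $R$, spacing $h>0$ and shift $\xi\in[0,h)$).
>
> Start with $\mathbf v_0=\phi\mathbf 1$ and clock $\Phi_0=0$. At iteration $t$:
>
> 1. Let $\tilde{\mathbf v}_t$ minimise $f_t(\mathbf u)+R^{-2}\chi(\mathbf u,\mathbf v_{t-1})$, with minimum value $\delta_t$. Set $\Phi_t=\Phi_{t-1}+\delta_t$.
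> 2. Set $\mathbf v_t=\tilde{\mathbf v}_t$. While some row $S$ has mass above $pL_S$, *flush* it: reset $v_{t,e}=\phi$ for all $e\in S$.
> 3. If a flush occurred or $\delta_t>1/\phi$, the iteration is *exceptional*. Deploy a minimiser of $F_t$.
> 4. Otherwise the iteration is *regular*. It is a *refresh* if $t=1$, if $t-1$ was exceptional, or if $(\Phi_{t-1},\Phi_t]$ meets the grid $\xi+h\mathbb Z$. At a refresh, deploy $\mathbf w[\mathbf v_t/\phi-\mathbf 1]$. At any other regular iteration, keep the wiring.

We check that a refresh is feasible. By Lemma 2.1(a), $\mathbf y=\mathbf v_t/\phi-\mathbf 1\ge0$. After step 2,
$$\|\mathbf y\|_1\le R^2/p\le D/p,\qquad \sum_{e\in E_i}y_e\le\rho/p\le(2/p)Dr/\mu.$$
So Lemma 3.4 applies with $\epsilon=2/p$. Put $\gamma=(1-8/p)^{-1}\le2$. Using also $R^2/p=R^{5/3}$, the superadditivity of $\psi$ and Lemma 3.3(b), the wiring deployed at a refresh $s$ satisfies
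$$\mathbf u(\mathbf w_s)\ge\frac{\mathbf v_s}{\gamma\phi},\qquad K(\mathbf w_s)\le13\,\psi(R^{5/3}). \tag{7}$$

### 5.2 The Clock as a Lower Bound on the Offline Cost

Call $\mathbf w\in\mathcal W$ *admissible* if $\sum_e(u_e(\mathbf w)-\phi)_+\le R^2$. Since $(u_e(\mathbf w)-\phi)_+\le Dw_e$, every wiring is admissible when $R=\sqrt D$. For the same reason, an admissible wiring satisfies
$$\sum_{e\in S}(u_e(\mathbf w)-\phi)_+\le L_S\qquad\text{for every row }S. \tag{8}$$

**Lemma 5.1 (Clock).** *Let $I$ be an interval of iterations and $\Delta_I=\sum_{t\in I}\delta_t$.*

*(a) At most $R+2\phi\Delta_I$ iterations of $I$ are exceptional.*

*(b) If the wirings $(\mathbf w^*_t)_{t\in I}$ are admissible and change $n$ times within $I$, then*
$$\Delta_I\le\Bigl(1+\frac1p\Bigr)\Bigl(\sum_{t\in I}U_t(\mathbf w_t^*)+n+2\Bigr).$$

*Proof.* The total mass is at most $pR^2$ at the start of $I$. By Lemma 2.1(a), the proximal steps in $I$ add at most $R^2\Delta_I/2$. Hence the mass $Z$ removed by flushes in $I$ satisfies
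$$Z\le pR^2+R^2\Delta_I/2.$$

(a) Every limit is at least $R$, so there are at most $Z/(pR)\le R+\phi\Delta_I/2$ flushes. At most $\phi\Delta_I$ iterations have $\delta_t>1/\phi$.

(b) Consider the potential $R^{-2}\chi_+(\mathbf u(\mathbf w^*),\mathbf v)$, evaluated at the current comparator and the current virtual speeds. Since $v_e\ge\phi$, the term of pair $e$ in $\chi_+$ lies between $0$ and $(u_e-\phi)_+$. By (8) the potential lies in $[0,1]$. It starts at no more than $1$, and each change of comparator raises it by at most $1$.

Flushing $S$ raises the potential by at most $L_S/R^2$ and removes mass above $pL_S$. All flushes together therefore raise it by at most $Z/(pR^2)\le1+\Delta_I/(2p)$. By Lemma 2.1(b), the proximal step at $t$ lowers it by at least $\delta_t-U_t(\mathbf w_t^*)$. The final potential is nonnegative, so
$$\Delta_I\le\sum_{t\in I}U_t(\mathbf w_t^*)+n+2+\frac{\Delta_I}{2p}.$$
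Rearranging gives the claim. ∎

## 6 When to Reconfigure: Matching Upper Bounds

### 6.1 Downtime and Holding Cost

Let $\mathrm{cost}^-$ be the cost of Algorithm 1 without the terms $\lambda K(\mathbf w_t)$ of regular iterations. These terms are dealt with in Lemma 6.2.

An interval $I$ with $n_{\rm ex}$ exceptional iterations contains at most $(1+n_{\rm ex})+(1+\Delta_I/h)$ refreshes. By Lemma 5.1(a), the part of $\mathrm{cost}^-$ incurred in $I$ satisfies
$$\mathrm{cost}^-_I\le\Bigl(\frac1h+4\phi\Bigr)\Delta_I+3R+\sum_{t\in I}F_t^\star+\sum_{t\in I\text{ regular}}U_t(\mathbf w_t). \tag{9}$$

For a regular $t$, let $s=s(t)\le t$ be the latest refresh. All iterations in $[s,t]$ are regular, and no grid point lies in $(\Phi_s,\Phi_t]$. By Lemma 2.1(a),
$$\mathbf v_s\le\mathbf v_t,\qquad\|\mathbf v_t-\mathbf v_s\|_1\le\frac{R^2}2(\Phi_t-\Phi_s),\qquad\Phi_t-\Phi_s<h. \tag{10}$$
Define $M_t=\phi\max_ev_{t,e}/v_{s,e}$. By (7), $\mathbf v_t\le\gamma M_t\,\mathbf u(\mathbf w_t)$. Hence (1), (10) and $v_{s,e}\ge\phi$ give
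$$U_t(\mathbf w_t)\le\gamma M_tf_t(\mathbf v_t)\le\gamma M_t\delta_t,\qquad M_t\le\phi+R^2h/2. \tag{11}$$
The sharp constant needs a factor two more than (11) provides. It comes from the $\chi^2$ term in $\delta_t$.

**Lemma 6.1 (Holding cost).** *We have*
$$\sum_{t\text{ regular}}M_tf_t(\mathbf v_t)\le(\phi+R^2h/4)\,\Phi_T.$$

*Proof.* At a refresh the summand is at most $\phi\delta_t$. Now let $t>s=s(t)$ and let $e$ attain the maximum in $M_t$. Put $A=\Phi_{t-1}-\Phi_s$ and $d=v_{t,e}-v_{t-1,e}$. By the definition of $\delta_t$, we have $f_t(\mathbf v_t)\le\delta_t-d^2/(R^2v_{t,e})$. Therefore
$$v_{t,e}f_t(\mathbf v_t)\le v_{t-1,e}\delta_t+d\delta_t-\frac{d^2}{R^2}\le\Bigl(v_{s,e}+\frac{R^2A}2\Bigr)\delta_t+\frac{R^2\delta_t^2}4.$$
Multiplying by $\phi/v_{s,e}\le1$ gives
$$M_tf_t(\mathbf v_t)\le\phi\delta_t+\frac{R^2}4\bigl((A+\delta_t)^2-A^2\bigr).$$
Over the iterations that keep the wiring $\mathbf w_s$, the last terms telescope to $R^2\bar A^2/4$, where $\bar A<h$ is the advance of the clock during those iterations. Bound $\bar A^2$ by $h\bar A$ and sum over the refreshes. ∎

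### 6.2 Positive Temperature

When $\lambda>0$, an asymmetric wiring incurs a charge even if it is no longer useful. This is remedied by returning to the prior at suitable times.

**Lemma 6.2 (Falling back to the prior).** *There is an online policy that simulates Algorithm 1, uses no further randomness, and on every sequence pays at most*
$$\mathrm{cost}^-+156R^{5/6}\,\mathrm{OPT}+O(1).$$

*Proof.* Consider two states. In the state *follow* the policy deploys the wiring $\mathbf w_t$ of Algorithm 1. The charge is $\lambda K(\mathbf w_t)$ at regular iterations and $0$ at exceptional ones. In the state *rest*, which is the initial state, the policy deploys $\mathbf q$ and the charge is $F_t(\mathbf q)$. Choose the state by Theorem 2.2. The policy pays at most $\mathrm{cost}^-$ plus its cost in this two-state system.

Let $(\mathbf w_t^*)$ be an optimal schedule and $\theta=R^{5/6}$. Consider the offline rule that follows exactly when $\max_eu_e(\mathbf w_t^*)>1+\theta$. It changes state only when $\mathbf w_t^*$ changes. When it rests, (1) gives $F_t(\mathbf q)\le(1+\theta)F_t(\mathbf w_t^*)$. When it follows at a regular iteration, (7) and Lemma 3.3(a),(c) give
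$$K(\mathbf w_t)\le13\psi(\theta^2)\le26\,\theta\psi(\theta)\le52\,\theta K(\mathbf w^*_t).$$
The two-state optimum is therefore at most $52\,\theta\,\mathrm{OPT}$. ∎

### 6.3 The Optimal Ratio

**Theorem 6.3 (Square-root upper bound).** *For every fabric and every $\lambda\ge0$,*
$$\mathrm{CR}_{\rm det}\le\min\bigl\{\rho,\ \sqrt D+O(1+D^{5/12})\bigr\}.$$

*Proof.* The bound $\rho$ is Lemma 3.2. Since $\rho\le1+D$, it implies the second bound unless $2^{12}\le\sqrt D\le\rho$. In that case take $R=\sqrt D$, $h=2/R$ and $\xi=0$. Every wiring is admissible, so Lemma 5.1(b) gives
$$\Phi_T\le(1+1/p)(\mathrm{OPT}+2). \tag{12}$$
By (9), (11), Lemma 6.1 and $\sum_tF_t^\star\le\mathrm{OPT}$,
$$\mathrm{cost}^-\le\Bigl(\frac R2+4\phi+\gamma\Bigl(\phi+\frac R2\Bigr)\Bigr)\Phi_T+3R+\mathrm{OPT}\le\bigl(R+O(R^{2/3})\bigr)\mathrm{OPT}+O(R).$$
Lemma 6.2 adds $O(R^{5/6})=O(D^{5/12})$ to the ratio. ∎

Together with Theorem 4.1 this determines the leading constant.

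**Corollary 6.4 (Sharp threshold).** *Let $\lambda=0$. Along any sequence of fabrics with $\min\{\rho,\sqrt D\}\to\infty$ and $\min\{\rho,\mu/r\}=o(N)$,*
$$\mathrm{CR}_{\rm det}=(1+o(1))\min\{\rho,\sqrt D\}.$$

At high temperature an offline schedule cannot afford to accelerate many pairs at once. Algorithm 1 may then be run with a target below $\sqrt D$.

**Theorem 6.5 (The three regimes).** *For every fabric and every $\lambda\ge0$,*
$$\max\{1,R_\star/100\}\le\mathrm{CR}_{\rm rand}\le\mathrm{CR}_{\rm det}\le O(1+R_\star).$$

*Proof.* The lower bound is Theorem 4.2(i). For the upper bound put $R=\max\{2^{12},R_\lambda\}$. If $R>\min\{\rho,\sqrt D\}$, then $\min\{\rho,\sqrt D\}\le\max\{2^{12},R_\star\}$ and Theorem 6.3 suffices.

Otherwise (6) holds, $R=O(1+R_\star)$ and $\lambda R^2\psi(R)\ge1$. Run Algorithm 1 with $h=2/R$ and $\xi=0$. By Lemma 6.2 it suffices to show that $\mathrm{cost}^-\le O(R)(\mathrm{OPT}+1)$. Let $(\mathbf w_t^*)$ be an optimal schedule.

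*(i) Iterations at which $\mathbf w_t^*$ is inadmissible.* For the pairs of speed above $\phi$, the numbers $y_e=u_e(\mathbf w_t^*)-1$ exceed $\phi-1\ge\sqrt R$, and their sum exceeds $R^2$. By Lemma 3.3,
$$\frac{\psi(y_e)}{y_e}\ge\frac{\psi(\sqrt R)}{\sqrt R}\ge\frac{\psi(R)}{2R},\qquad\text{so}\qquad \lambda K(\mathbf w_t^*)\ge\frac{\lambda R\,\psi(R)}4\ge\frac1{4R}.$$
On the other hand, every iteration contributes at most $8+F_t^\star$ to $\mathrm{cost}^-$. An exceptional iteration contributes at most $1+F_t^\star$. A refresh contributes at most $1+\gamma\phi\delta_t\le3$. Any other iteration contributes at most $\gamma(\phi+R)h\le8$, by (10) and (11). The contribution at $t$ is thus at most $(32R+1)F_t(\mathbf w_t^*)$.

*(ii) The remaining iterations.* They form at most $\mathrm{OPT}+1$ maximal intervals, because the optimal schedule reconfigures between any two of them. On such an interval $I$, (9) and (11) give
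$$\mathrm{cost}_I^-\le O(R)(\Delta_I+1)+\sum_{t\in I}F_t^\star.$$
By Lemma 5.1(b), $\Delta_I\le2(\mathrm{OPT}_I+2)$, where $\mathrm{OPT}_I$ is the cost of the optimal schedule within $I$. Summing over the intervals and adding (i) completes the proof. ∎

**Corollary 6.6 (Full port budget).** *If $\lambda=0$ and $\mu=Nr/2$, the ratio of the static wiring is within an absolute constant factor of $\mathrm{CR}_{\rm rand}$.*

*Proof.* Here $B/m=rc/(N-1)$, so $\rho\le N-1$, while (3) gives $\rho-1\le2D/N$. Hence $\rho\le1+\sqrt{2D}$, and $\rho=O(1+R_\star)$. Apply Lemma 3.2 and Theorem 4.2(i). ∎

## 7 Randomised Reconfiguration

### 7.1 A Random Shift of the Clock

For a fixed grid, the adversary can begin to load a new pair just after each refresh. A random shift prevents this. The gain rests on an elementary inequality.

**Lemma 7.1.** *Let $x_1,x_2,\dots$ be a finite list of positive numbers, and let $g(y)=\max\{x_l:x_1+\dots+x_l\le y\}$, with $\max\emptyset=0$. Then $\int_0^Hg(y)\,dy\le H^2/4$ for every $H>0$.*

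*Proof.* Deleting a term that does not exceed an earlier one cannot decrease $g$, so assume that the list is increasing. Let $x_1,\dots,x_n$ be the terms whose partial sums are at most $H$, and redefine $x_{n+1}=H-\sum_{l\le n}x_l$. Then
$$\int_0^Hg=\sum_{l\le n}x_lx_{l+1}\le\Bigl(\sum_{l\le n+1\text{ odd}}x_l\Bigr)\Bigl(\sum_{l\le n+1\text{ even}}x_l\Bigr)\le\frac{H^2}4.\qquad∎$$

**Theorem 7.2 (Arbitrary DAGs).** *If $\rho\ge\sqrt D$, then for every $\lambda\ge0$,*
$$\mathrm{CR}_{\rm rand}\le\sqrt{D/2}+O(1+D^{5/12}).$$

*Proof.* As before we may assume $R=\sqrt D\ge2^{12}$. Take $h=2\sqrt2/R$ and draw $\xi$ uniformly from $[0,h)$. The virtual speeds, the clock and the set of exceptional iterations do not depend on $\xi$.

Fix a regular $t$, and let $[s_0,t]$ be the longest interval of regular iterations ending at $t$. For $s\in[s_0,t]$ put
$$G_s=\{e:v_{t,e}\ge\sqrt p\,v_{s,e}\}.$$
These sets grow as $s$ decreases. List the elements of $G_{s_0}$ as $e_1,e_2,\dots$ so that each $G_s$ is an initial segment. Define $g$ as in Lemma 7.1 with $x_l=v_{t,e_l}$. None of this depends on $\xi$.

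Let $Y$ be the distance from $\Phi_t$ to the largest grid point not exceeding it. Then $Y$ is uniform on $[0,h)$, and $s=s(t)$ satisfies $\Phi_t-\Phi_s\le Y$. By (10),
$$\sum_{e\in G_s}v_{t,e}\le\frac{\|\mathbf v_t-\mathbf v_s\|_1}{1-p^{-1/2}}\le Y':=\frac{R^2Y}{2(1-p^{-1/2})}.$$
For $e\in G_s$ we therefore have $\phi v_{t,e}/v_{s,e}\le v_{t,e}\le g(Y')$. For any other pair this ratio is at most $\phi\sqrt p=R^{5/6}$. Since $Y'$ is uniform on an interval starting at $0$, Lemma 7.1 gives
$$\mathbb EM_t\le R^{5/6}+\frac{R^2h}{8(1-p^{-1/2})}=\frac R{2\sqrt2}+O(R^{5/6}).$$
Also $1/h=R/(2\sqrt2)$. By (9), (11) and (12),
$$\mathbb E[\mathrm{cost}^-]\le\bigl(R/\sqrt2+O(R^{5/6})\bigr)\mathrm{OPT}+O(R).$$
Lemma 6.2, applied for each $\xi$, completes the proof. ∎

### 7.2 Serial Workloads

Call a workload *serial* if $f_t(\mathbf u)=a_{t,0}+\sum_ea_{t,e}/u_e$. This is the case when the DAG is a chain and each phase uses one pair. Let $\mathrm{CR}^{\rm ser}_{\rm rand}$ be the optimal randomised ratio on sequences of serial workloads. The instances of Section 4 are serial, so Corollary 6.4 also holds for this class.

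**Theorem 7.3 (The constant $1/\sqrt\pi$).** *Consider a sequence of fabrics with $\rho\ge\sqrt D\to\infty$. For every $\lambda\ge0$,*
$$\mathrm{CR}^{\rm ser}_{\rm rand}\le(1+o(1))\sqrt{D/\pi}.$$
*If moreover $\lambda=0$ and $\sqrt D=o(\min\{\rho,N\})$, then $\mathrm{CR}^{\rm ser}_{\rm rand}=(1+o(1))\sqrt{D/\pi}$.*

*Proof. (i) The threshold distribution.* The function
$$Q(x)=\int_0^\infty\frac{e^{-y}\,dy}{\sqrt{\pi(x+y)}}=e^x\int_x^\infty\frac{e^{-y}\,dy}{\sqrt{\pi y}}$$
decreases continuously from $1$ to $0$, and satisfies $Q-Q'=(\pi x)^{-1/2}$. If $\Pr(\Theta>x)=Q(x)$, then
$$\mathbb E\bigl[\min\{x,\Theta\}+\mathbf 1[x>\Theta]\bigr]=\int_0^xQ+1-Q(x)=2\sqrt{x/\pi}. \tag{13}$$

*(ii) Upper bound.* Run Algorithm 1 with $R=\sqrt D$, $h=p^{1/4}/R$ and $\xi=0$. For a serial workload the proximal step is $\tilde v_{t,e}^2=v_{t-1,e}^2+R^2a_{t,e}$. So the *load* $v_e^2/R^2$ of a pair starts at $p^{-2}$ and increases by $a_{t,e}$ at iteration $t$.

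The resets of a pair divide its history into *lives*, which depend only on the workloads. For each life draw an independent threshold $\theta=1/p+\Theta$. The pair is *marked* from the iteration at which its load exceeds $\theta$ until the end of that life. We add one rule: a regular iteration at which a pair becomes marked is also a refresh. This adds at most the number of markings to (9). It does not affect (7), (10), (12) or Lemma 6.2.

Let $t$ be regular and $s=s(t)$. A pair marked at $t$ was already marked at $s$, so $v_{s,e}\ge R/\sqrt p=\phi\sqrt p$. By (7) and (10),
$$\frac{v_{t,e}}{u_e(\mathbf w_t)}\le\gamma\Bigl(\phi+\frac{R^2h}{2\sqrt p}\Bigr)=o(R).$$
The marked pairs and the term $a_{t,0}$ thus contribute $o(R)\delta_t$ to $U_t(\mathbf w_t)$. An unmarked pair contributes at most $\gamma a_{t,e}$.

A life with final load $x$ therefore costs, through its unmarked iterations and its marking, at most $\gamma$ times
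$$\min\{x,\theta\}-p^{-2}+\mathbf 1[x>\theta].$$
If $x\le1/p$, this equals $x-p^{-2}\le2p^{-1/2}(\sqrt x-1/p)$. If $x>1/p$, then $1/p\le p^{-1/2}\sqrt x$, and by (13) the expectation is at most $1/p+2\sqrt{x/\pi}$. In both cases the expectation is at most $(2/\sqrt\pi+o(1))(\sqrt x-1/p)$, uniformly in $x$.

The quantity $R(\sqrt x-1/p)$ is the growth of $v_e$ during the life. By Lemma 2.1(a), its sum over all lives is at most $R^2\Phi_T/2$. The lives thus cost at most $(1/\sqrt\pi+o(1))R\,\Phi_T$ in expectation. Since $1/h+4\phi=o(R)$, the bound follows from (9), (12) and Lemma 6.2.

*(iii) Lower bound.* Use the blocks of Section 4.1 with $j=1$ and $k=\lfloor2\sqrt{D/\pi}\rfloor$, so that $\zeta=o(1)$. Let $a<1$. Each round picks a uniformly random eligible pair, and ends with probability $a$ after each request.

Condition on the past, on the policy's random choices and on the pair $e$. Let $w_e$ and $u$ be the weight and speed of $e$ before the round. Suppose that the policy would first reconfigure at the $n$th request of the round, where $n\le\infty$. The round lasts that long with probability $\sigma=(1-a)^{n-1}$. Its expected cost is at least
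$$(1-\sigma)/u+\sigma\ge\min\{1,1/u\}\ge1-(u-1)_+\ge1-Dw_e.$$
The mean of $Dw_e$ over the eligible pairs is at most $D/((1-\zeta)m)=o(1)$. A block therefore costs the policy at least $(1-o(1))k$ in expectation, uniformly in $a$.

Let $X_l$ be $a$ times the length of round $l$. These variables are independent with mean $1$. Offline, give the pair of round $l$ the weight $\min\{r/\mu,\ \sqrt{X_l}/\sum_{l'}\sqrt{X_{l'}}\}$ and apply Lemma 3.5. The block costs at most $1+\sum_lX_l/\rho+(\sum_l\sqrt{X_l})^2/D$, whose expectation is at most
$$1+\frac k\rho+\frac{k+k^2(\mathbb E\sqrt{X_1})^2}D.$$
As $a\to0$, $X_1$ converges in law to a standard exponential variable. Since $\mathbb EX_1=1$, it follows that $\mathbb E\sqrt{X_1}\to\sqrt\pi/2$. The offline bound becomes $2+o(1)$, and the ratio is at least $(1-o(1))k/2$. ∎

## 8 Discussion

**What the geometry contributes.** The Kullback–Leibler divergence measures how asymmetric a wiring is. It enters our results through $\psi$, and produces the cube-root regime. The timing of reconfiguration is governed by the $\chi^2$ divergence, because iteration times are convex in the transfer times $1/u_e$, and in those coordinates total bandwidth generates $\chi^2$. The resulting potential is bounded by the cost of one reconfiguration, which is why Lemma 5.1 loses no constant factor.

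**Limitations.**

- *Model.* Wirings are fractional and routing is single-hop. The upper bounds assume exact knowledge of the current traffic and exact solution of the convex subproblems. Multi-hop routing could change the answer.
- *Workloads.* The lower bounds use iterations with one busy pair. They limit what can be guaranteed for arbitrary traffic, and do not contradict the gains that [13] reports on structured traffic.
- *Temperature.* For $\lambda>0$ the offline schedule also pays the divergence penalty. The smaller ratio of the cube-root regime does not imply shorter wall-clock time.
- *Constants.* Algorithm 1 is analysed only for $R\ge2^{12}$, and the absolute constants in the upper bounds are large. We make no claim about its performance on small clusters.
- *Remaining gaps.* At $\lambda=0$ we do not determine the leading deterministic constant when $\rho$ and $\mu/r$ are both of order $N$. In the range of the second part of Theorem 7.3, the randomised constant for arbitrary DAGs lies between $1/\sqrt\pi$ and $1/\sqrt2$, and we do not know its value.

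## 9 Conclusion

In the single-hop model with fractional wirings and a uniform prior, not knowing the future costs a factor of order $1+\min\{\rho,\sqrt D,R_\lambda\}$. At zero temperature, and in the range of Corollary 6.4, a deterministic policy improves on the static wiring to leading order only above the threshold $\rho=\sqrt D$. Above that threshold an asymptotically optimal policy stays close to uniform outside exceptional iterations, and spreads a small part of its bandwidth over the pairs that were recently needed. It remains to determine which restrictions on the traffic, or which forms of multi-hop routing, remove the square-root barrier.

## Appendix A: Deferred Proofs

Let $\varphi(x)=(1+x)\log(1+x)-x$. This function is convex and nonnegative on $[-1,\infty)$, and $K(\mathbf w)=\frac1m\sum_e\varphi(mw_e-1)$. The inequality $\log(1+x)\le x$, and the inequality $\log(1+x)\ge2x/(2+x)$ for $x\ge0$, give
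$$\tfrac x2\log(1+x)\le\varphi(x)\le x\log(1+x)\quad(x\ge0),\qquad\varphi(x)\le|x|\quad(|x|\le1). \tag{14}$$

*Proof of Lemma 3.3.* The monotonicity of $\psi(y)/y$ is clear. Since $m/D\ge1$, we have $1+my^2/D\le(1+my/D)^2$, which gives (a). For $y\ge1$ we have $\log(1+my/D)\ge\log2>2/3$, which gives (b). For (c), use $mw_e-1=m(u_e-1)/D$, apply (14) to the pairs with $u_e>1$, and drop the other terms. ∎

*Proof of Lemma 3.4.* Put $\mathbf x=\mathbf y/D$ and $X=\|\mathbf x\|_1\le\epsilon$. Let $d_i\le\epsilon r/\mu$ be the degrees of $\mathbf x$, and $\bar d=2X/N$ their mean. With $\alpha=2\mu/(Nr)\le1$, define
$$z_{ii'}=-\frac Xm-\alpha\,\frac{d_i+d_{i'}-2\bar d}{N-2},\qquad\mathbf w[\mathbf y]=\mathbf q+\mathbf x+\mathbf z.$$
The degree of $\mathbf z$ at pod $i$ is $-\bar d-\alpha(d_i-\bar d)$. The degree of $\mathbf w[\mathbf y]$ is therefore
$$\frac2N+(1-\alpha)(d_i-\bar d)\le\alpha\frac r\mu+(1-\alpha)\frac r\mu=\frac r\mu.$$
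These degrees sum to $2$, so the total weight is $1$. Since $N\ge4$,
$$m|z_e|\le X+2\epsilon\,\frac{N-1}{N-2}\le4\epsilon,\qquad\|\mathbf z\|_1\le X+4X\,\frac{N-1}{N-2}\le7X.$$
Thus $\mathbf w[\mathbf y]$ is nonnegative and lies in $\mathcal W$. Its speeds are $1+y_e+Dz_e\ge1+y_e-4\epsilon$. Finally, $|2mz_e|\le1$, so convexity and (14) give
$$K(\mathbf w[\mathbf y])\le\frac1{2m}\sum_e\bigl(\varphi(2mx_e)+\varphi(2mz_e)\bigr)\le\sum_e\bigl(x_e\log(1+2mx_e)+|z_e|\bigr)\le2\sum_e\psi(y_e)+7X.\qquad∎$$

*Proof of Lemma 3.5.* Let pods $1$ and $2$ have degree zero. While two of the other pods have degree below $r/\mu$, increase the weight between them until one reaches $r/\mu$. At the end, all the other pods have degree $r/\mu$, except for one pod $i$ with a deficit $d\in[0,r/\mu]$. Add $d/2$ to each of $\{i,1\}$ and $\{i,2\}$, and add $r/\mu-d/2$ to $\{1,2\}$. The resulting vector $\mathbf x'\ge\mathbf x$ has all degrees equal to $r/\mu$, and total weight $Nr/(2\mu)\ge1$. Some point of the segment from $\mathbf x$ to $\mathbf x'$ has total weight $1$, and it is the required wiring. ∎
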